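# Nash Equilibria Stabilizable by No-Regret Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Nash equilibria are difficult targets for no-regret learning. Under follow-the-regularized-leader, only strict equilibria are asymptotically stable. Learners with additional memory can stabilize every regular completely mixed equilibrium, but the known constructions have no regret guarantee. We determine which regular equilibria can be stable when smooth learners have arbitrary finite-dimensional memory and must keep the regret bound of online gradient ascent. Whenever this is possible, it can be done by exponential weights with derivative feedback, even from bandit observations. With two players, it is possible exactly at the equilibria of index $+1$, and two running averages per player suffice. With many players, the question is PSPACE-complete, the memory needed can be exponential in the square root of the number of players, and there is an open set of games whose only equilibrium cannot be stabilized.

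## 1 Introduction

No-regret algorithms are the standard model of learning in games. Their empirical play approaches the coarse correlated equilibria, but their strategies often fail to settle. For follow-the-regularized-leader (FTRL), which includes exponential weights and gradient ascent, the failure is well understood: a Nash equilibrium is asymptotically stable only if it is strict, and hence pure (Vlatakis-Gkaragkounis et al., 2020; Giannou et al., 2021). Many games have no such equilibrium. These results do not tell us whether the cause is the form of FTRL or the regret guarantee itself.

Control theory suggests that the form matters. A learner is a feedback controller that turns payoffs into strategies, and a controller with internal memory can stabilize more than one without. Shamma and Arslan (2005) used derivative action to reach the equilibrium of the game in the impossibility theorem of Hart and Mas-Colell (2003). Toonsi and Shamma (2023, 2025) showed that every regular completely mixed equilibrium is stable for some uncoupled learners with memory.

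Those learners may behave badly outside the game for which they were designed, and may even fail to find a best response to a constant payoff vector. Toonsi and Shamma (2025) therefore ask which equilibria can be learned by natural dynamics, and mention no-regret as one notion of naturalness. To our knowledge, the existing answers concern particular families of learners or of games.

We answer this question for all regular equilibria of finite games, and all smooth finite-dimensional learners that satisfy the usual regret bound. We contribute the following.

- A necessary and sufficient condition for an equilibrium to be stable under such learners (Section 4.1). One family of algorithms, Damped Exponential Weights (Section 3), stabilizes every equilibrium that meets the condition, with explicit gains (Section 5).
- A proof that in two-player games the condition is the sign of one determinant (Section 4.2). In almost every two-player game, more than half of the equilibria can be stabilized.
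- A proof that with many players the condition is PSPACE-complete, with a lower bound on memory and an impossibility theorem for games with a unique equilibrium (Section 4.3).

## 2 Background

We consider a game with $N$ players. Player $i$ has a finite action set $\mathcal A_i$ and a simplex $\Delta_i$ of mixed strategies. At a profile $x$, the vector $v_i(x)\in\mathbb R^{\mathcal A_i}$ lists the expected payoffs of her actions against $x_{-i}$. Unless indicated otherwise, norms are Euclidean for vectors and spectral for matrices. We write $\operatorname{sym}B=(B+B^\top)/2$, and $\sigma_{\min}(B)$ for the least singular value.

Fix a Nash equilibrium $x^*$. Let $T_i$ be the space of vectors that sum to zero and vanish outside the support of $x_i^*$. Let $T=\bigoplus_iT_i$, and let $\Pi$ denote orthogonal projection onto $T$ or $T_i$. The *interaction matrix* of the equilibrium is
$$M=\Pi\,Dv(x^*)\big|_T .$$
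Its block $M_{ij}$ describes how the payoffs of player $i$ react to a small move of player $j$. The diagonal blocks are zero.

The equilibrium is *regular* if $M$ is invertible and every action outside the support is strictly worse than those inside. Its *index* is the sign of $\det(-M)$, and is $+1$ when $T=\{0\}$. In almost every game all equilibria are regular (Harsanyi, 1973), and their indices then sum to $+1$ (Ritzberger, 1994).

### 2.1 Learners and Regret

A *learner* for player $i$ is a system
$$\dot z_i=f_i(z_i,p_i,e_i),\qquad x_i=h_i(z_i).\tag{1}$$
Its inputs are a payoff stream $p_i(t)$ and an optional finite-dimensional side signal $e_i(t)$. Its state lies in a set $Z_i\subseteq\mathbb R^{d_i}$ that is invariant under all continuous inputs and satisfies $h_i(Z_i)\subseteq\Delta_i$. We call $d_i$ its *memory*. In a game, $p_i=v_i(x)$, and $e_i=E_i(z)$ is some function of the joint state $z\in Z=\prod_iZ_i$. The side signal can therefore reveal the strategies or internal states of the other players.

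Gradient ascent in continuous time guarantees, against every payoff stream and at every time $t$,
$$\int_0^t\langle p_i(\tau),\,u-x_i(\tau)\rangle\,d\tau\;\le\;L\,\|u-x_i(0)\|^2 .\tag{2}$$
FTRL has the same bound with a Bregman divergence on the right (Kwon and Mertikopoulos, 2017). For smooth regularizers, this gives (2) for comparators $u$ near the starting point. We take this property as the requirement on our learners.

**Definition 1.** An equilibrium $x^*$ is *learnable* if there are learners, and a rest point $z^*\in Z$ of their joint dynamics at which they play $x^*$, such that:

1. the maps $f_i,h_i,E_i$ are continuously differentiable near the rest point;
2. for some $L>0$, each learner started at $z_i^*$ satisfies (2) for all continuous inputs $(p_i,e_i)$, all $t\ge0$, and all $u$ in a neighborhood of $x_i^*$ with the same support;
3. the point $z^*$ is Lyapunov stable in $Z$.

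The learners may be nonlinear, may differ between players, and may be designed with full knowledge of the game.

Some quantitative bound such as (2) is needed for the question to have content. If we asked only for regret $o(t)$, a player could follow an arbitrary rule until her regret passed a threshold, and then switch to exponential weights. Near an exponentially stable rest point she would never switch.

## 3 Damped Exponential Weights

We now describe the algorithm behind our positive results, dropping the player index. Along with her strategy $x$, the player keeps running averages $y_0,\dots,y_n\in\Delta$ of her own past strategies, with distinct rates $\alpha_0,\dots,\alpha_n>0$. Each difference $x-y_k$ is a filtered derivative of $x$. She multiplies these differences by gain matrices $W_k$ and subtracts the result from her payoffs:
$$w=\sum_{k=0}^nW_k(x-y_k),\qquad \dot x_a=x_a\big(p_a-w_a-\langle x,p-w\rangle\big),\qquad \dot y_k=\alpha_k(x-y_k).\tag{3}$$
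We call (3) *Damped Exponential Weights* (DEW). It uses no side signal. At rest, $y_k=x$ and $w=0$, so it rests at the same strategies as exponential weights. Correcting payoffs by a filter of one's own strategy is an idea of Gao and Pavel (2021). What is new here is the choice of the filter.

The transfer function from $x$ to $w$ is
$$K(s)=\sum_{k=0}^n\frac{s}{s+\alpha_k}\,W_k .$$
We call the gains *admissible* if $K(\mathrm i\omega)+K(\mathrm i\omega)^*\succeq0$ for all real $\omega$. The individual matrices $W_k$ need not be symmetric or positive.

**Proposition 1.** *For admissible gains, there is a nonnegative quadratic form $\Psi$ such that, for all continuous payoff streams, all $t\ge0$ and all $u\in\Delta$,*
$$\int_0^t\langle p,u-x\rangle\,d\tau\le \mathrm{KL}\big(u\,\|\,x(0)\big)+\Psi\big(y_0(0)-u,\dots,y_n(0)-u\big).$$

Thus DEW has bounded regret from every initial strategy with full support.

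There is also a sample-based version. In round $t=1,2,\dots$, the player draws $A_t\sim x_t$ and observes only her reward $R_t\in[0,1]$. She forms the loss estimate $\hat\ell_{t,a}=(1-R_t)\mathbf 1\{a=A_t\}/x_{t,a}$, using importance weights as in Auer et al. (2002). With learning rate $\mu_t=(t+t_0)^{-1/2}$ and $w_t=\sum_kW_k(x_t-y_{k,t})$, she sets
$$\begin{aligned}
\tilde x_{t+1,a}&\propto x_{t,a}\exp\big(-\mu_t(\hat\ell_{t,a}+w_{t,a})\big),\\
x_{t+1}&=(1-\mu_t^2)\,\tilde x_{t+1}+\mu_t^2\,\mathbf 1/|\mathcal A|,\\
y_{k,t+1}&=y_{k,t}+\mu_t\alpha_k(x_t-y_{k,t}).
\end{aligned}\tag{4}$$
The averages move on the same time scale as the main iterate, as in the sample-based derivative term of Bedaywi et al. (2024). This makes (4) a single stochastic approximation with mean dynamics (3).

## 4 Theoretical Guarantees

We first characterize the learnable equilibria. We then work out what the characterization means for two players and for many players. All proofs are in the appendices.

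### 4.1 Characterization Result

We say that gains *stabilize* $x^*$ if, when everyone runs (3), all eigenvalues of the Jacobian at $x=y_k=x^*$ have negative real part. The Jacobian is taken on the affine hull of the state space. This property implies local exponential stability, and at a regular equilibrium it survives small changes of the game.

**Definition 2.** A *damping path* for $M$ is a continuous family $\Lambda(\tau)$, $\tau\in[0,1]$, of real linear maps on $T$, block diagonal with one block per player, such that
$$\Lambda(0)=0,\qquad \operatorname{sym}\big(\Lambda(1)-M\big)\succ0,$$
and, for every $\tau$,
$$\operatorname{sym}\Lambda(\tau)\succeq0,\qquad \det\big(\Lambda(\tau)-M\big)\ne0 .$$

One can view the $i$th block as a restoring force that player $i$ applies to her own strategy. The path turns these forces on until the game becomes strongly monotone near $x^*$, and the equilibrium must never degenerate along the way.

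**Theorem 1 (Learnable equilibria).** *For a regular equilibrium $x^*$ of a finite game, the following are equivalent.*

*(a) $x^*$ is learnable.*

*(b) Its interaction matrix has a damping path.*

*(c) DEW with some admissible gains stabilizes $x^*$.*

To obtain (b) from (a), we examine each learner's response to small payoff perturbations that grow like $e^{st}$. The regret bound forces the response matrix to have positive definite symmetric part. As $s$ runs from $0$ to $\infty$, the inverse responses trace a path, and a zero of the determinant on this path would be a growing mode of the joint dynamics.

The converse requires more, because stability involves all complex $s$ in the right half-plane. We spread the path over geometrically spaced rates $\alpha_k$. Then $K(s)$ depends, up to a small error, only on $|s|$, and it stays close to the path throughout the half-plane.

The next result carries the positive direction over to bandit feedback. Rescaling the payoffs into $[0,1]$ does not affect the existence of a damping path.

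**Theorem 2 (Sample-based DEW).** *Suppose that payoffs lie in $[0,1]$, the gains are admissible, the initial strategies have full support, and $t_0$ is large enough.*

*(a) Against any adaptive sequence of payoff vectors $p_j$, algorithm (4) satisfies $\mathbb E\sum_{j\le t}\langle p_j,u-x_j\rangle=O(\sqrt t\log t)$ for every $u\in\Delta$.*

*(b) Suppose that all players run (4) with gains that stabilize $x^*$, and let $\delta>0$. If the initial state is close enough to the rest point and $t_0$ is large enough, there is an event $\mathcal E$ of probability at least $1-\delta$ on which $x_t\to x^*$. Moreover, $\mathbb E[\|x_t-x^*\|^4\mathbf 1_{\mathcal E}]=O(1/t)$.*

### 4.2 Two-Player Games

A real matrix with positive definite symmetric part has positive determinant. The determinant keeps its sign along a damping path, so every learnable regular equilibrium has index $+1$. With two players, this is the only restriction.

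**Theorem 3.** *A regular equilibrium of a two-player game is learnable if and only if its index is $+1$. In that case it is stabilized by admissible DEW with two running averages for one player and one for the other. One average per player is not always enough.*

Consequently, if a two-player game has $k$ equilibria, all regular, then exactly $(k+1)/2$ of them are learnable. In particular, at least one is.

Learnability says nothing about welfare. In the pure coordination game with three actions, the uniform equilibrium has index $+1$. It is therefore an attractor for suitable no-regret learners, although it pays $1/3$ and the pure equilibria pay $1$.

### 4.3 Games with Many Players

A unique regular equilibrium has index $+1$, so with two players it is always learnable. This fails for larger games.

**Theorem 4.** *There is a nonempty open set of five-player games, with two actions per player, whose Nash equilibrium is unique and regular but not learnable. There is also a three-player game with this property.*

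In the theorem of Hart and Mas-Colell (2003), the players have no auxiliary states and do not know each other's payoffs. Theorem 4 allows both, and the obstruction comes from the regret bound.

One might hope to correct the index by some further, easily computed invariant. The next theorem rules this out unless P = PSPACE. Recall that in a polymatrix game, each payoff is a sum of pairwise interactions.

**Theorem 5.** *(a) Given a polymatrix game and a regular equilibrium, both with rational entries, deciding whether the equilibrium is learnable is PSPACE-complete. Hardness holds even when each player has two actions and the equilibrium is uniform and has index $+1$.*

*(b) For infinitely many $N$, there is such a game with $N$ players whose uniform equilibrium is learnable, but only by learners with total memory $\sum_id_i\ge2^{\Omega(\sqrt N)}$.*

The proof builds a game whose damping paths are walks through the satisfying assignments of a Boolean formula. Each step of such a walk costs the learners one state variable.

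## 5 Gain Selection

The gains in Theorem 1 can be read off a discretized damping path. Let $x_{\min}>0$ be any lower bound on the positive coordinates of $x^*$. For a matrix $B$ on $\bigoplus_i\mathbb R^{\mathcal A_i}$, write $B_T=\Pi B|_T$.

**Proposition 2.** *Let $x^*$ be regular and $\varepsilon>0$. Let $\Lambda_0=0,\Lambda_1,\dots,\Lambda_n$ be block diagonal matrices such that, for all $k$,*
$$\operatorname{sym}\Lambda_k\succeq0,\qquad\|\Lambda_k-\Lambda_{k-1}\|\le\varepsilon,\qquad\sigma_{\min}\big((\Lambda_k)_T-M\big)\ge17\varepsilon,$$
*and $\operatorname{sym}((\Lambda_n)_T-M)\succeq17\varepsilon I$. Give each player her block of*
$$W_k=\Lambda_k-\Lambda_{k-1}\quad(1\le k\le n),\qquad W_0=10\varepsilon I-\sum_{k=1}^n2^{-k}W_k,$$
*with rates $\alpha_k=\varepsilon x_{\min}2^{k-n}$. These gains are admissible and stabilize $x^*$.*

The players often need little information to use this formula. If $M$ has no eigenvalue in $[0,\infty)$, they can take $\Lambda_k=k\varepsilon I$. The gains are then scalars, common to all players. They depend only on $x_{\min}$, an upper bound on $\|M\|$, and a lower bound on $\min_{\lambda\ge0}\sigma_{\min}(\lambda I-M)$. One algorithm therefore stabilizes every regular equilibrium, in every game, that meets these three bounds. This covers the classical cycling games of Jordan and Shapley, whose interaction matrices have no nonnegative eigenvalue.

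## 6 Related Work

The closest works are those of Toonsi and Shamma (2023, 2025). They stabilize completely mixed equilibria without a regret constraint, including under bandit feedback. They also show that some equilibria, such as the mixed equilibrium of a $2\times2$ coordination game, require internally unstable learners. Abdelraouf et al. (2026) give equilibria that cannot be stabilized by a family of replicator dynamics with stable linear filters. The link between regret and passivity is due to Cheung and Piliouras (2021) and Abdelraouf et al. (2025), and passivity yields convergence in monotone or contractive games (Gao and Pavel, 2021; Abdelraouf et al., 2025). Proposition 1 is an argument of this type. Theorem 1 differs from these results in giving an exact condition that applies to general games and to nonlinear learners.

Index $+1$ is a classical necessary condition for stability under evolutionary dynamics (Demichelis and Ritzberger, 2003). So and Ma (2025) relate a non-asymptotic notion of stability to Pareto optimality. Random search procedures reach equilibrium in generic games by a different mechanism (Germano and Lugosi, 2007). Biggar et al. (2026) study the complexity of dynamics that converge to Nash equilibria. In Theorem 5, the equilibrium is given and only its local stability is in question.

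In control theory, obstructions on the positive real axis go back to the parity interlacing condition of Youla et al. (1974). Geometrically spaced poles are a standard way to approximate fractional derivatives (Oustaloup et al., 2000), and Proposition 2 adapts this device to arbitrary matrix paths while preserving passivity. Blondel and Tsitsiklis (1997) proved that several constrained stabilization problems are NP-hard.

## 7 Conclusion

We characterized the regular Nash equilibria that can be stable under smooth learners with the standard regret bound. Derivative feedback on exponential weights reaches all of them. The characterization is a determinant sign for two players and is PSPACE-complete in general.

Our results have limitations. The stability is local, the gains generally depend on the game, and the rates in Proposition 2 can be very small. The negative results concern time-invariant, differentiable learners that satisfy (2). They do not apply to every algorithm with sublinear regret. It remains open whether two learners that satisfy (2) at every rest state can make a unique regular equilibrium globally attracting.

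## References

- H. Abdelraouf, V. Gupta, and J. S. Shamma. Stabilization limits of payoff-based higher-order replicator dynamics. arXiv:2608.15308, 2026.
- H. Abdelraouf, G. Piliouras, and J. S. Shamma. Passivity, no-regret, and convergent learning in contractive games. Preprint, 2025.
- B. D. O. Anderson and S. Vongpanitlerd. *Network Analysis and Synthesis*. Prentice-Hall, 1973.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.
- M. Bedaywi, A. Rakhsha, and A.-m. Farahmand. PID accelerated temporal difference algorithms. arXiv:2407.08803, 2024.
- O. Biggar, C. Papadimitriou, and G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016, 2026.
- V. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control and Optimization*, 1997.
- J. Canny. Some algebraic and geometric computations in PSPACE. *STOC*, 1988.
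- Y. K. Cheung and G. Piliouras. Online optimization in games via control theory: Connecting regret, passivity and Poincaré recurrence. *ICML*, 2021.
- S. Demichelis and K. Ritzberger. From evolutionary to strategic stability. *J. Economic Theory*, 2003.
- B. Gao and L. Pavel. On passivity, reinforcement learning, and higher order learning in multiagent finite games. *IEEE Trans. Automatic Control*, 2021.
- F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 2007.
- A. Giannou, E.-V. Vlatakis-Gkaragkounis, and P. Mertikopoulos. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. *COLT*, 2021.
- P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM J. Computing*, 2009.
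- S. Govindan, R. Laraki, and L. Pahl. On sustainable equilibria. *J. Economic Theory*, 2023.
- J. C. Harsanyi. Oddness of the number of equilibrium points: A new proof. *Int. J. Game Theory*, 1973.
- S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 2003.
- J. Kwon and P. Mertikopoulos. A continuous-time approach to online optimization. *J. Dynamics and Games*, 2017.
- A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Trans. Circuits and Systems I*, 2000.
- A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters*, 1996.
- K. Ritzberger. The theory of normal form games from the differentiable viewpoint. *Int. J. Game Theory*, 1994.
- J. S. Shamma and G. Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Trans. Automatic Control*, 2005.
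- G. So and Y.-A. Ma. Learnable mixed Nash equilibria are collectively rational. arXiv:2510.14907, 2025.
- S. A. Toonsi and J. S. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium – except when they do. *NeurIPS*, 2023.
- S. A. Toonsi and J. S. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.
- E.-V. Vlatakis-Gkaragkounis, L. Flokas, T. Lianeas, P. Mertikopoulos, and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.
- J. C. Willems. Dissipative dynamical systems, Part II. *Archive for Rational Mechanics and Analysis*, 1972.
- D. C. Youla, J. J. Bongiorno, and C. N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica*, 1974.

## A Proofs for the Characterization (Sections 3, 4.1 and 5)

We use two classical results on linear systems.

**Fact 1** (Willems, 1972; Anderson and Vongpanitlerd, 1973). Suppose that a finite-dimensional linear time-invariant system, started at zero, satisfies $\int_0^t\langle\text{input},\text{output}\rangle\ge0$ for all $t$ and all continuous inputs. Then its transfer function has no pole in $\operatorname{Re}s>0$, and has positive semidefinite Hermitian part there.

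**Fact 2** (Kalman–Yakubovich–Popov lemma; Rantzer, 1996). Let $(A,B)$ be controllable, with no eigenvalue of $A$ on the imaginary axis. Let $\Phi(y,x)$ be a real quadratic form whose Hermitian extension is nonnegative at $((\mathrm i\omega I-A)^{-1}Bx,\,x)$ for all real $\omega$ and complex $x$. Then some quadratic form $\Psi$ satisfies $\langle\nabla\Psi(y),Ay+Bx\rangle\le\Phi(y,x)$ for all real $y,x$.

### A.1 Proof of Proposition 1

Let $y=(y_0,\dots,y_n)$. The system $\dot y_k=\alpha_k(x-y_k)$ is controllable because the rates are distinct and positive. Admissibility is the hypothesis of Fact 2 for $\Phi(y,x)=\langle x,w\rangle$. Let $\Psi$ be the resulting form. With $x=0$, the state tends to zero while $\Psi$ does not increase, so $\Psi\ge0$.

Subtracting $u$ from $x$ and from every $y_k$ changes neither $w$ nor $\dot y$. Hence
$$\langle\nabla\Psi(y-u),\dot y\rangle\le\langle x-u,w\rangle.\tag{5}$$
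If $\mathrm{KL}(u\|x(0))$ is finite, then (3) gives $\frac d{dt}\mathrm{KL}(u\|x)=\langle x-u,p-w\rangle$. Adding the two relations,
$$\langle p,u-x\rangle\le-\frac d{dt}\big[\mathrm{KL}(u\|x)+\Psi(y-u)\big].$$
Integration proves the claim. ∎

### A.2 Proof of Proposition 2

The matrix $\operatorname{diag}(x_i^*)-x_i^*x_i^{*\top}$ is positive definite on $T_i$ and vanishes on $T_i^\perp$. Let $H_i$ be its inverse on $T_i$, and let $H=\bigoplus_iH_i$. For $\xi\in T_i$ we have $\langle\xi,H_i\xi\rangle=\sum_a\xi_a^2/x^*_{i,a}$, summed over the support. Thus $\|H\|\le1/x_{\min}$. Below, $K$ is the block diagonal matrix of all players' transfer functions.

**Lemma 1.** *Let $x^*$ be regular and $\operatorname{Re}s\ge0$. Then $s$ is an eigenvalue of the Jacobian of (3) at the rest point if and only if $sH+K_T(s)-M$ is singular.*

*Proof.* Let $\xi$ be the strategy component of an eigenvector. Its $y_k$ component equals $\alpha_k\xi/(s+\alpha_k)$. So $\xi\neq0$, and the perturbation of $w$ is $K(s)\xi$.

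For an action $a$ outside the support, the linearized equation is $s\xi_a=-g_a\xi_a$, where $g_a>0$ is the payoff gap. Hence $\xi_a=0$, and $\xi$ lies in the complexification of $T$. The remaining equations read $s\xi=H^{-1}(M-K_T(s))\xi$. Conversely, each nonzero solution of this equation gives an eigenvector. ∎

*Proof of Proposition 2.* Put $\sigma=s/\alpha_0$. The choice of $W_0$ gives
$$K(s)=10\varepsilon\frac{\sigma}{\sigma+1}I+\sum_{k=1}^n\phi_k(\sigma)W_k,$$
where
$$\phi_k(\sigma)=\frac{\sigma}{\sigma+2^k}-\frac{2^{-k}\sigma}{\sigma+1}=\frac{(1-2^{-k})\,\sigma^2}{(\sigma+1)(\sigma+2^k)}.$$
Let $\operatorname{Re}\sigma\ge0$, and let $m$ be the number of $k\in\{1,\dots,n\}$ with $2^k\le|\sigma|$. For $b>0$ we have $|\sigma+b|\ge\max(|\sigma|,b)$. Since $\Lambda_m=\sum_{k=1}^mW_k$, the first expression for $\phi_k$ yields
$$\Big\|\sum_{k=1}^n\phi_k(\sigma)W_k-\Lambda_m\Big\|\le\varepsilon\Big(\sum_{k=1}^m\frac{2^k}{|\sigma|}+\sum_{k>m}\frac{|\sigma|}{2^k}+\sum_{k\ge1}2^{-k}\Big)\le5\varepsilon.\tag{6}$$

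*Admissibility.* At $\sigma=\mathrm i\omega$, the first term of $K$ has Hermitian part $10\varepsilon\frac{\omega^2}{1+\omega^2}I$. If $|\omega|\ge1$, this is at least $5\varepsilon I$, and admissibility follows from (6) and $\operatorname{sym}\Lambda_m\succeq0$. If $|\omega|\le1$, it is at least $5\varepsilon\omega^2I$. The second expression for $\phi_k$ gives $|\phi_k|\le2^{-k}\omega^2$, so the remaining sum has norm at most $\varepsilon\omega^2$.

*Stability.* By (6), $\|K(s)-\Lambda_m\|\le15\varepsilon$. If $|s|\le\alpha_n$, then $\|sH\|\le\varepsilon$. So $sH+K_T(s)-M$ is within $16\varepsilon$ of $(\Lambda_m)_T-M$ and is invertible. If $|s|>\alpha_n$, then $m=n$, and the Hermitian part of $sH+K_T(s)-M$ is at least $2\varepsilon I$. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 1

The next lemma extracts a path from arbitrary learners. We use it again for the memory bound.

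**Lemma 2.** *Suppose that learners with memories $d_i$ satisfy Definition 1 at $x^*$. Then there are strictly proper transfer functions $G_i(s)$ on $T_i$, of order at most $d_i$, such that $G=\bigoplus_iG_i$ has no pole in $(0,\infty)$ and*
$$\operatorname{sym}G(s)\succeq\frac{I}{2Ls},\qquad\det\big(I-G(s)M\big)\ne0\qquad\text{for all }s>0.$$

*Proof.* **Step 1: linearizing the regret bound.** Fix a player and drop her index from the signals. Let $p^*,e^*$ be her inputs at the rest point. Start her there, and apply the inputs $p^*+\eta q(t)$ and $e^*+\eta e(t)$, with $q,e$ continuous. By differentiable dependence on parameters, her state is $z^*+\eta\zeta+o(\eta)$ and her strategy is $x^*+\eta\xi+o(\eta)$, uniformly on bounded time intervals. Here
$$\dot\zeta=A\zeta+B_1q_1+B_2q_2,\qquad\xi=C\zeta,\qquad\zeta(0)=0,$$
where we have split the input into $q_1=\Pi q$ and $q_2=(q-\Pi q,\,e)$. The strategy stays in the simplex for both signs of $\eta$, so $\xi(t)\in T_i$.

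Apply (2) with $u=x^*+\eta b$, where $b\in T_i$. This $u$ is a best response to $p^*$, so $\langle p^*,u-x\rangle\ge0$. Dropping this term, dividing by $\eta^2$ and letting $\eta\to0$ gives $\int_0^t\langle q_1,b-\xi\rangle\le L\|b\|^2$. Optimizing over $b$,
$$\int_0^t\langle q_1,\xi\rangle\ge\frac1{4L}\Big\|\int_0^tq_1\Big\|^2.\tag{7}$$

Write $\xi=\xi_1+\xi_2$ for the responses to $q_1$ and $q_2$. We can multiply $q_2$ by any real number in (7), so $\int_0^t\langle q_1,\xi_2\rangle=0$ for every $q_1$. Choosing $q_1=\xi_2$ shows that $\xi_2=0$. Therefore
$$CA^kB_2=0\quad\text{for all }k\ge0.\tag{8}$$

Define $G_i(s)=C(sI-A)^{-1}B_1$. By (7), the system with input $q_1$ and output $\xi-\frac1{2L}\int_0^tq_1$ satisfies the hypothesis of Fact 1. Its transfer function is $G_i(s)-I/(2Ls)$. This proves the claims about the poles and the symmetric part.

**Step 2: a zero of the determinant is an eigenvalue.** From now on, $A,B_1,B_2,C$ denote direct sums over the players. Let $R$ be the reachable subspace of $(A,[B_1\ B_2])$. By Step 1, $CR\subseteq T$. Let $J$ be the Jacobian of the joint dynamics at $z^*$. On $R$ it has the form
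$$J=A+B_2F+B_1MC$$
for some linear map $F$, so $R$ is invariant under $J$.

Let $\tilde A=(A+B_2F)|_R$. By (8), $C\tilde A^k=CA^k$ on $R$, and hence $C(sI-\tilde A)^{-1}B_1=G(s)$. We obtain the identity of rational functions
$$\det(sI-J|_R)=\det(sI-\tilde A)\,\det\big(I-G(s)M\big).$$
Suppose that the last factor vanishes at some $s_0>0$. Then $J\zeta=s_0\zeta$ for a nonzero real vector $\zeta\in R$.

**Step 3: this eigenvalue contradicts stability in $Z$.** Since $\zeta$ is reachable, Step 1 provides states $z^\eta=z^*+\eta\zeta+o(\eta)$ that belong to $Z$. Choose $\gamma\in(0,s_0)$ different from the real part of every eigenvalue of $J$. Split each vector as $b=b_++b_-$ along the spectral subspaces of $J$ with real parts above and below $\gamma$.

Solving a Lyapunov equation on each subspace gives a quadratic form $V$, positive definite on the first subspace, with
$$\langle\nabla V(b),(J-\gamma I)b\rangle=\|b_+\|^2+\|b_-\|^2 .$$
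Thus, in a fixed small ball around $z^*$, the nonlinear dynamics satisfy $\frac d{dt}V(z-z^*)\ge2\gamma V(z-z^*)$. For small $\eta\ne0$ we have $V(z^\eta-z^*)=\eta^2V(\zeta)+o(\eta^2)>0$. The trajectory from $z^\eta$ must therefore leave the ball, which contradicts Lyapunov stability. ∎

*Proof of Theorem 1.* **(a) implies (b).** Take $G$ from Lemma 2. Set $\Lambda(s)=G(s)^{-1}$ for $s>0$, and $\Lambda(0)=0$. The bound on $\operatorname{sym}G$ gives
$$\|\Lambda(s)\|\le2Ls,\qquad \operatorname{sym}\Lambda(s)\succeq\frac{I}{2Ls\|G(s)\|^2}.$$
The first inequality shows continuity at zero. Since $\|G(s)\|=O(1/s)$ as $s\to\infty$, the second shows that $\operatorname{sym}(\Lambda(s)-M)\succ0$ for large $s$. Finally, $\Lambda(s)-M=\Lambda(s)(I-G(s)M)$ is invertible for $s>0$, and $M$ is invertible by regularity. Rescaling the parameter gives a damping path.

**(b) implies (c).** By compactness, some $\varepsilon>0$ satisfies $\sigma_{\min}(\Lambda(\tau)-M)\ge17\varepsilon$ for all $\tau$, and $\operatorname{sym}(\Lambda(1)-M)\succeq17\varepsilon I$. Extend the path by zero on $T^\perp$, sample it finely enough, and apply Proposition 2.

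**(c) implies (a).** The dynamics are smooth and the rest point is exponentially stable. For $u$ with the support of $x_i^*$, we have $\mathrm{KL}(u\|x_i^*)\le\|u-x_i^*\|^2/x_{\min}$. So Proposition 1 gives (2). ∎

### A.4 Proof of Theorem 2

Take $t_0$ so large that $\mu_t\alpha_k\le1$ and $\mu_t^2\le1/2$. All state components then stay in their simplices, so $\|w_t\|_\infty\le\bar w$ for a constant $\bar w$. Let $g_t=\hat\ell_t+w_t+\bar w\mathbf 1\ge0$. Then $\tilde x_{t+1,a}\propto x_{t,a}e^{-\mu_tg_{t,a}}$. Writing $\mathbb E_t$ for the expectation over the draws of round $t$,
$$x_{t,a}g_{t,a}\le1+2\bar w,\qquad\mathbb E_t\sum_ax_{t,a}g_{t,a}^2\le2|\mathcal A|+8\bar w^2,\qquad\mathbb E_tg_t=(1+\bar w)\mathbf 1-p_t+w_t.\tag{9}$$

**(a)** The inequality $e^{-r}\le1-r+r^2/2$ for $r\ge0$ gives
$$\mathrm{KL}(u\|\tilde x_{t+1})\le\mathrm{KL}(u\|x_t)+\mu_t\langle u-x_t,g_t\rangle+\frac{\mu_t^2}2\sum_ax_{t,a}g_{t,a}^2 .$$
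Mixing with the uniform distribution adds at most $-\log(1-\mu_t^2)\le2\mu_t^2$. By (5), and because $\Psi$ is quadratic,
$$\Psi(y_{t+1}-u)\le\Psi(y_t-u)+\mu_t\langle x_t-u,w_t\rangle+O(\mu_t^2).$$
Let $P_t=\mathrm{KL}(u\|x_t)+\Psi(y_t-u)$. Adding these bounds and using (9),
$$\mathbb E_tP_{t+1}\le P_t-\mu_t\langle p_t,u-x_t\rangle+O(\mu_t^2).$$
The mixing step ensures $0\le P_t=O(\log(t+t_0))$. Divide by $\mu_t$ and sum by parts. The expected regret is at most $O(\mu_t^{-1}\log(t+t_0)+\sum_{j\le t}\mu_j)=O(\sqrt t\log t)$.

**(b)** Now (9) holds for each player $i$ with $p_t=v_i(x_t)$. Let $z_t$ be the joint state and $F$ the joint vector field of (3). We first show that, uniformly over the state space,
$$\|z_{t+1}-z_t\|=O(\mu_t),\qquad\mathbb E_t[z_{t+1}-z_t]=\mu_tF(z_t)+O(\mu_t^2).\tag{10}$$
This is immediate for the averages. For a strategy, put $b_a=x_{t,a}(e^{-\mu_tg_{t,a}}-1)$. Then
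$$|b_a|\le\mu_tx_{t,a}g_{t,a}=O(\mu_t),\qquad 0\le b_a+\mu_tx_{t,a}g_{t,a}\le\tfrac12\mu_t^2x_{t,a}g_{t,a}^2 .$$
For large $t_0$, normalizing and mixing give $x_{t+1}=x_t+b-x_t\sum_ab_a+O(\mu_t^2)$. Taking expectations and using (9) proves (10).

Since the gains stabilize $x^*$, there are a positive definite quadratic form $V$ in $z-z^*$ and constants $c,r\in(0,1]$ with $\langle\nabla V,F\rangle\le-cV$ whenever $V\le r$. Write $V_t=V(z_t)$. When $V_t\le r$, a second-order Taylor expansion of $V^2$, together with (10) and Young's inequality, gives
$$\mathbb E_tV_{t+1}^2\le(1-2c\mu_t)V_t^2+O(\mu_t^2V_t+\mu_t^4)\le(1-c\mu_t)V_t^2+c'\mu_t^3.\tag{11}$$
The constant $c'$ does not depend on $t_0$ or on the initial state.

Let $\nu$ be the first time at which $V_t>r$, and let $\mathcal E=\{\nu=\infty\}$. By (11), $V_{t\wedge\nu}^2+c'\sum_{j\ge t}\mu_j^3$ is a nonnegative supermartingale. Hence
$$\Pr(\nu<\infty)\le\big(V_1^2+2c'/\sqrt{t_0}\big)/r^2,$$
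which is at most $\delta$ for small $V_1$ and large $t_0$.

The numbers $a_t=\mathbb E[V_t^2\mathbf 1\{\nu>t\}]$ satisfy $a_{t+1}\le(1-c\mu_t)a_t+c'\mu_t^3$. For large $t_0$ we have $\mu_{t+1}^2\ge(1-c\mu_t/2)\mu_t^2$, so induction gives $a_t=O(\mu_t^2)$. This is the stated rate. The supermartingale converges almost surely, so $V_t$ converges on $\mathcal E$. By Fatou's lemma, its limit is zero. ∎

## B Proofs for Two-Player Games (Section 4.2)

We begin with a lemma on placing eigenvalues.

**Lemma 3.** *Let $\Gamma$ be a real matrix with $\det(-\Gamma)>0$. There is a real matrix $Q$ with $\operatorname{sym}Q\succ0$ such that every eigenvalue of $Q\Gamma$ has modulus $1$ and real part less than $1/9$.*

*Proof.* Counted with multiplicity, $\Gamma$ has an even number of positive eigenvalues. Take a real Schur form in which they are adjacent, and pair them. In this orthonormal basis, $\Gamma$ is block upper triangular. Each diagonal block $\Gamma_b$ is either a negative number or a $2\times2$ matrix with positive determinant. We choose $Q$ block diagonal in the same basis.

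For a negative number, take $Q_b=-1/\Gamma_b$, which produces the eigenvalue $-1$. For a $2\times2$ block, take $Q_b=R_\theta/\sqrt{\det\Gamma_b}$, where $R_\theta$ is the rotation by $\theta$. The trace of $Q_b\Gamma_b$ takes opposite values at $\theta=\pm\pi/2$, so it vanishes somewhere in $[-\pi/2,\pi/2]$. By continuity, some $\theta$ with $|\theta|<\pi/2$ makes its absolute value less than $2/9$. For this $\theta$, we have $\operatorname{sym}Q_b\succ0$ and $\det(Q_b\Gamma_b)=1$. The two eigenvalues are conjugate points of the unit circle with real part less than $1/9$. ∎

### Proof of Theorem 3

The necessity of index $+1$ was shown before the theorem. If $T=\{0\}$, zero gains suffice. Otherwise, since $M$ is invertible with zero diagonal blocks, $M_{12}$ and $M_{21}$ are square and invertible, and $\det(-M)=\det(-M_{12}M_{21})$.

Assume that the index is $+1$, and put $\Gamma=M_{12}H_2^{-1}M_{21}$. Then $\det(-\Gamma)>0$. Take $Q$ from Lemma 3 and let $D=Q^{-1}$. There is $m>0$ with $\operatorname{sym}D\succeq mI$.

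**The gains.** For $c>0$, define
$$\tilde K(s)=\frac{csI+s^2D}{(s+1)(s+2)}=\frac s{s+1}(cI-D)+\frac s{s+2}(2D-cI).$$
The Hermitian part of $\tilde K(\mathrm i\omega)$ is
$$\frac{\omega^2}{(1+\omega^2)(4+\omega^2)}\Big[3cI+(\omega^2-2)\operatorname{sym}D+3\mathrm i\omega\,\frac{D-D^\top}2\Big].$$
The bracket is at least $(3c+m\omega^2-2\|D\|-3|\omega|\,\|D\|)I$. We fix $c$ large enough to make this nonnegative for all $\omega$. For a small $\beta>0$, let
$$K_1(s)=\beta^{-1}\tilde K(s/\beta^2),\qquad K_2(s)=\frac{\beta s}{s+\beta}H_2,$$
extended by zero on $T_i^\perp$. These gains are admissible. The first player uses the rates $\beta^2$ and $2\beta^2$, and the second uses the rate $\beta$.

**Stability.** Write $s=\beta\sigma$ and $\kappa(\sigma)=\sigma+\sigma/(\sigma+1)$, so that $sH_2+K_2(s)=\beta\kappa(\sigma)H_2$. Suppose that $(\xi_1,\xi_2)\neq0$ is in the kernel of $sH+K_T(s)-M$. Then $\xi_1\ne0$, because $M_{12}$ is invertible. Eliminating $\xi_2$ shows that
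$$\kappa(\sigma)\big(\beta^2\sigma H_1+\tilde K(\sigma/\beta)\big)-\Gamma\tag{12}$$
is singular.

By Lemma 1, it suffices to exclude this for all $\operatorname{Re}\sigma\ge0$ when $\beta$ is small. Suppose instead that (12) is singular along a sequence with $\beta\to0$. After passing to a subsequence, one of three cases holds.

1. *$\sigma\to0$.* The function $\tilde K$ is bounded on the closed right half-plane, so (12) tends to the invertible matrix $-\Gamma$. This is a contradiction.

2. *$|\sigma|\to\infty$.* Then $\tilde K(\sigma/\beta)\to D$, so the matrix in parentheses eventually has Hermitian part at least $mI/2$. Since $|\kappa(\sigma)|\to\infty$, the matrix (12) is eventually invertible. This is again a contradiction.

3. *$\sigma\to\sigma_0\ne0$.* Then $\kappa(\sigma_0)D-\Gamma$ is singular, so $\kappa(\sigma_0)$ is an eigenvalue of $Q\Gamma$. Hence $1=|\kappa(\sigma_0)|\le2|\sigma_0|$. But then
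$$\operatorname{Re}\kappa(\sigma_0)\ge\frac{|\sigma_0|^2}{|\sigma_0+1|^2}\ge\frac19,$$
contrary to Lemma 3.

So the gains stabilize $x^*$ for small $\beta$, and $x^*$ is learnable by Theorem 1.

**One average is not enough.** Suppose that a player uses $K(s)=Ws/(s+\alpha)$. The Hermitian part of $K(\mathrm i\omega)$ is a positive multiple of $\omega^2\operatorname{sym}W+\mathrm i\omega\alpha(W-W^\top)/2$. Letting $\omega\to0$ from both sides shows that admissibility forces $W=W^\top$.

At the uniform equilibrium of the pure coordination game with three actions, $M=\begin{pmatrix}0&I_2\\I_2&0\end{pmatrix}$, and the index is $+1$. If both players use one average, then $sH+K_T(s)-M$ is symmetric for real $s\ge0$. It has a negative eigenvalue at $s=0$ and is positive definite for large $s$. So it is singular at some $s>0$, and the equilibrium is unstable by Lemma 1. ∎

## C Proofs for Games with Many Players (Section 4.3)

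For a player with actions $\pm1$, let $\mathsf m_i\in[-1,1]$ be her mean action. For any matrix $B$ with zero diagonal, the payoffs $\mathsf m_i(B\mathsf m)_i$ define a polymatrix game. Its uniform profile is an equilibrium with interaction matrix $2B$. In these games, damping paths consist of nonnegative diagonal matrices.

### C.1 Proof of Theorem 4

Let $R$ be the rotation of the plane by $\pi/2$, and define the $4\times4$ matrices
$$S_0=\begin{pmatrix}0&I_2\\I_2&0\end{pmatrix},\qquad U=\begin{pmatrix}0&R\\R&0\end{pmatrix},\qquad S=S_0+\tfrac1{10}(\mathbf 1\mathbf 1^\top-I-S_0).$$
The matrix $U$ is skew-symmetric. The matrix $S$ has zero diagonal and positive off-diagonal entries, and $\|S-S_0\|=1/5$. For $\theta\in[0,1]$, put $B_\theta=(1-\theta)S+\theta U$. Then
$$\sigma_{\min}(B_\theta)\ge\sqrt{(1-\theta)^2+\theta^2}-\tfrac15>\tfrac12 .$$

Players $1,\dots,4$ have actions $\pm1$. Player 5 has actions $0$ and $1$, and plays $1$ with probability $\theta$. The payoffs are the multilinear functions
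$$\mathsf m_i(B_\theta\mathsf m)_i\quad(i\le4),\qquad\theta\big(\mathsf m^\top S\mathsf m-\tfrac14\big)\quad(i=5).$$

**Uniqueness.** At an equilibrium, $\mathsf m_i(B_\theta\mathsf m)_i=|(B_\theta\mathsf m)_i|$ for $i\le4$. Summing over $i$,
$$(1-\theta)\,\mathsf m^\top S\mathsf m=\|B_\theta\mathsf m\|_1 .$$
Suppose that $\mathsf m\ne0$. Then $B_\theta\mathsf m\ne0$, so some $|\mathsf m_i|$ equals $1$, and the right side is at least $1/2$. Hence $\mathsf m^\top S\mathsf m\ge1/2$, and player 5 must choose $\theta=1$. The left side then vanishes, which is a contradiction.

So the only equilibrium is $\mathsf m=0$, $\theta=0$. It is regular, with $M=2S$. By the implicit function theorem and the closed graph of the equilibrium correspondence, every nearby game also has a unique equilibrium. That equilibrium is regular, has the same support, and has an interaction matrix with positive off-diagonal entries.

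**There is no damping path.** Suppose that such a matrix $M$ had one. By the Perron–Frobenius theorem, the largest real part of an eigenvalue of $M-\Lambda(\tau)$ is itself an eigenvalue. It is continuous in $\tau$, positive at $\tau=0$, and negative at $\tau=1$. So $M-\Lambda(\tau)$ is singular for some $\tau$, a contradiction. By Theorem 1, the equilibrium is not learnable.

**Three players.** Take the polymatrix game with the $3\times3$ matrix $B=I-\mathbf 1\mathbf 1^\top$. Since $\det(-B)=2$, its uniform equilibrium is regular with index $+1$. Along a damping path, $\Lambda(\tau)-2B$ would be symmetric and its least eigenvalue would change sign. So there is no such path.

Govindan et al. (2023) prove that an isolated equilibrium of index $+1$ becomes the unique equilibrium after one adds finitely many suitable actions that are inferior replies to it. This operation preserves regularity and does not change $M$. The enlarged game has the required property. ∎

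### C.2 Proof of Theorem 5

The *solution graph* of a Boolean formula has the satisfying assignments as vertices. Two of them are adjacent if they differ in one variable. We use two known results.

**Fact 3** (Gopalan et al., 2009). Deciding whether two given solutions of a 3-CNF formula are connected in its solution graph is PSPACE-complete. Moreover, for even $n$ there are 3-CNF formulas with $n$ variables and $O(n^2)$ clauses whose solution graph is a path of length $2^{\Omega(n)}$.

**Fact 4** (Canny, 1988). Deciding whether two rational points are joined by a path in a semialgebraic set, given by explicit polynomials with rational coefficients, is in PSPACE.

#### Membership in PSPACE

Definition 2 is invariant under block diagonal congruence. We may therefore represent $M$ as a bilinear form in rational bases of the spaces $T_i$. Choose an integer $k$ with $\rho=2k^2>\|M\|$.

The possible endpoints of damping paths form a convex set, defined by $\operatorname{sym}\Lambda\succeq0$ and $\operatorname{sym}(\Lambda-M)\succ0$. This set contains $\rho I$, so we may require the path to end there. Consider the triples $(\Lambda,U,V)$, with $\Lambda$ block diagonal, that satisfy
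$$\Lambda+\Lambda^\top=UU^\top,\qquad(\Lambda-M)V=I .$$
The positive semidefinite square root and the matrix inverse are continuous. Hence a damping path exists if and only if $(0,0,-M^{-1})$ and $(\rho I,2kI,(\rho I-M)^{-1})$ are joined in this set. Fact 4 applies.

#### Hardness

The reduction has three steps.

**Step 1: normalizing the endpoints.** Take a 3-CNF formula with $m\ge1$ clauses and two solutions. Negate variables so that the first solution is $\mathbf 0$. Replace each variable that is also zero in the second solution by $b'\wedge\neg b''$, with two new variables $b',b''$.

Consider the resulting map from new assignments to old ones. Its fibers are connected, every edge of the old cube lifts to an edge of the new one, and every new edge maps to an edge or a point. It sends $\mathbf 0$ and $\mathbf 1$ to the two given solutions. So connectivity between them is preserved, and their distance does not decrease.

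We now have $m$ constraints, each on at most six variables. The question is whether the solutions $\mathbf 0$ and $\mathbf 1$ are connected.

**Step 2: a biaffine function.** Let $b$ range over the solid unit cube of assignments. For each constraint $C$, and each assignment $\sigma$ of its variables that satisfies it, introduce a variable $c_{C,\sigma}\in[0,1]$. Introduce two further variables $c_-,c_+\in[0,1]$. Define
$$\begin{aligned}q(b,c)={}&2^{-6}-m+\sum_{C,\sigma}c_{C,\sigma}\big(1-\|b_C-\sigma\|_1\big)\\&+700m\,(1-c_-)\big(\tfrac12-\|b\|_1\big)+700m\,c_+\big(\tfrac12-\|\mathbf 1-b\|_1\big),\end{aligned}$$
where $b_C$ is the restriction of $b$ to the variables of $C$. On the cube, all these norms are affine in $b$. So $q$ is affine in each of $b$ and $c$ separately. The sum has at most $64m$ terms, each at least $-5$. It follows that $q(\mathbf 0,\mathbf 0)>0$ and $q(\mathbf 1,\mathbf 1)>0$.

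Call a Boolean vector $\bar b$ a *rounding* of $b$ if $\|b-\bar b\|_\infty\le1/2$.

**Lemma 4.** *If $q(b,c)>0$, then every rounding of $b$ is a solution. The points $(\mathbf 0,\mathbf 0)$ and $(\mathbf 1,\mathbf 1)$ are joined by a path in $\{q>0\}$ if and only if $\mathbf 0$ and $\mathbf 1$ are connected in the solution graph.*

*Proof.* Suppose that a rounding $\bar b$ violates a constraint $C_0$. Then $\bar b\notin\{\mathbf 0,\mathbf 1\}$, so the last two terms of $q$ are nonpositive. For each constraint $C$,
$$\sum_\sigma c_{C,\sigma}\big(1-\|b_C-\sigma\|_1\big)\le\sum_\sigma\prod_{j\in C}\big(1-|b_j-\sigma_j|\big).$$
The right side is the probability that independent bits with means $b_j$ satisfy $C$. It is at most $1$. For $C_0$ it is at most $1-2^{-6}$, because the bits agree with $\bar b$ on $C_0$ with probability at least $2^{-6}$. Hence $q(b,c)\le0$, which proves the first claim.

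The roundings of a point form a subcube, and the roundings of all nearby points belong to this subcube. Along a path in $\{q>0\}$, the component of the solution graph that contains the roundings is therefore locally constant, and so constant. This proves one direction of the second claim.

For the other direction, consider an edge between solutions $\bar b$ and $\bar b'$. Set $c_{C,\sigma}=1$ if $\sigma\in\{\bar b_C,\bar b'_C\}$, and $c_{C,\sigma}=0$ otherwise. Set $c_-=1$ and $c_+=0$. As $b$ traverses the edge, each constraint contributes exactly $1$, so $q=2^{-6}$.

For fixed $b$, the set $\{c:q(b,c)>0\}$ is convex. At each vertex of a walk, we can thus move from one choice of $c$ to the next. In the same way, we can start from $c=\mathbf 0$ at $b=\mathbf 0$ and finish with $c=\mathbf 1$ at $b=\mathbf 1$. ∎

**Step 3: the game.** Write
$$\frac{q(b,c)}{q(\mathbf 0,\mathbf 0)}=1-\beta^\top b-\gamma^\top c-c^\top Xb,$$
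and define
$$Y_0=\begin{pmatrix}0&0\\X&0\end{pmatrix},\qquad Y=Y_0+\begin{pmatrix}\mathbf 1\\\gamma\end{pmatrix}\begin{pmatrix}\beta\\\mathbf 1\end{pmatrix}^{\!\top}.$$
Let $r=(b,c)$ and $D=\operatorname{diag}(r)$. Since $(DY_0)^2=0$, the matrix determinant lemma gives
$$\det(I-DY)=1-\begin{pmatrix}\beta\\\mathbf 1\end{pmatrix}^{\!\top}(I+DY_0)D\begin{pmatrix}\mathbf 1\\\gamma\end{pmatrix}=\frac{q(r)}{q(\mathbf 0)}.$$

For each coordinate $j$ of $r$, create two players $j$ and $j'$ with actions $\pm1$. Take the polymatrix game whose uniform equilibrium has interaction matrix
$$M=\begin{pmatrix}0&I\\Y-I&0\end{pmatrix}.$$
This game can be built in polynomial time, and its number of players is linear in the number of variables and clauses.

For a nonnegative diagonal matrix $\Lambda=\operatorname{diag}(\lambda,\lambda')$, set $r_j=1/(1+\lambda_j\lambda_j')$. Then
$$\det(\Lambda-M)=\det\big(\operatorname{diag}(1+\lambda_j\lambda_j')-Y\big)=\frac{q(r)}{q(\mathbf 0)}\prod_j(1+\lambda_j\lambda_j').\tag{13}$$
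At $\Lambda=0$ this is positive. So the uniform equilibrium is regular and has index $+1$.

Suppose that a damping path exists. Continue it to $\rho I$ as in the membership proof, and then let $\rho\to\infty$. By (13), the corresponding points $r$ form a path from $\mathbf 1$ to $\mathbf 0$ on which $q$ does not vanish, and hence is positive.

Conversely, take a path from $\mathbf 1$ to $\mathbf 0$ in $\{q>0\}$. Replace each point $r$ by $(1-\eta)r+\eta\mathbf 1$, and set $\lambda_j=\lambda_j'=\sqrt{1/r_j-1}$. For small $\eta>0$, the function $q$ stays positive, and the final matrix is $\rho I$ with $\rho>\|M\|$. By (13), this is a damping path.

By Theorem 1 and Lemma 4, the equilibrium is learnable exactly when the two given solutions are connected. Fact 3 completes the proof of part (a).

#### The memory bound

Apply the reduction to the two ends of the long path in Fact 3. The game has $N=O(n^2)$ players, and its uniform equilibrium is learnable.

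Take any learners that satisfy Definition 1, and let $G_j,G_{j'}$ be the scalar transfer functions from Lemma 2. As in the proof of Theorem 1, their reciprocals tend to $0$ as $s\to0$ and to $\infty$ as $s\to\infty$. By (13), the curve $r(s)=(b(s),c(s))$ with coordinates
$$r_j(s)=\frac{G_j(s)G_{j'}(s)}{1+G_j(s)G_{j'}(s)}$$
runs from $\mathbf 1$ to $\mathbf 0$ within $\{q>0\}$.

A coordinate $r_j(s)$ equals $1/2$ only when $G_j(s)G_{j'}(s)=1$. This product is strictly proper and has order at most $d_j+d_{j'}$, so the equation has at most $d_j+d_{j'}$ roots.

Between such roots, the rounding of $b(s)$ is unique and constant. At a value of $s$ where $k$ coordinates of $b(s)$ equal $1/2$, Lemma 4 shows that the whole $k$-dimensional subcube of roundings consists of solutions. So the rounding moves by at most $k$ steps in the solution graph.

The distance from $\mathbf 1$ to $\mathbf 0$ in that graph is therefore at most $\sum_id_i$. By Fact 3 and Step 1, this distance is at least $2^{\Omega(n)}$, which is $2^{\Omega(\sqrt N)}$. This proves part (b). ∎
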